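# Sparse transversals to the fibres of a deep neural network: how many pixels reach every output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural networks can be misled by changing a few input coordinates, or pixels. Shamir, Safran, Ronen and Dunkelman asked which parameters determine how many. They argued heuristically that about $k$ pixels suffice to steer a network with $k$ outputs to a chosen output, at any depth. We answer their question for networks with Gaussian weights and ReLU-like activations, by constructing sparse transversals to the fibres of the network map. At every fixed depth, if the input dimension $d$ and the widths are large multiples of $k$, the answer is exactly $k$. With high probability, one set of $k+1$ pixels serves all inputs and all targets, and at most $k$ of them need to move. For general depth $L$, the answer has order $k(1+L^2/\log(d/k))$. The prediction therefore holds up to depth of order $\sqrt{\log(d/k)}$ and fails beyond it. We also determine the order of the number of pixels needed when only the label is prescribed.

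**Highlights**

- A sparse attack is a transversal to the fibres of the network map.
- At fixed depth, $k$ pixels reach every output of a random network from every input.
- The dependence on depth and input dimension is determined up to constants.

**Keywords:** Deep learning, adversarial examples, Hamming distance, degenerate metrics, random networks

## 1. Introduction

Deep neural networks are the standard tool for classifying high-dimensional data, but their decisions can be altered by small modifications of the input [2]. It is often enough to modify a handful of pixels of an image [3,4]. Shamir, Safran, Ronen and Dunkelman [5] asked which parameters determine the number of pixels needed for a targeted attack. They proposed that, for a piecewise linear network with $k$ outputs, roughly $k$ pixels suffice at any depth. Their procedure selects $k$ pixels, or a few more, lets them take arbitrary real values, and tries to follow a segment in the output space until it reaches the target output. The procedure can get stuck, and their argument for deep networks is heuristic. Some hypothesis on the network is necessary, as Example 1 below shows.

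The rigorous theory that followed adopted Gaussian weights as its model and turned to the Euclidean distance. Small perturbations that flip the sign of one output were found for rapidly decreasing widths [6], for two layers [7], for general fixed-depth networks [8,9], and for convolutional networks [10]. These results do not bound the number of modified pixels. For the Hamming distance with bounded pixel values, isoperimetry gives label changes with order $\sqrt d$ pixels [11], and Gaussian process computations give a comparable scale for binary inputs [12]. Surjectivity of networks has been studied through the Brouwer degree [13], with no sparsity constraint. To our knowledge, the prediction of [5] has been neither proved nor refuted for deep random networks.

The problem can be phrased in the framework of Benfenati and Marta [1]. They pull the metric of the output space back to the input space. The resulting metric is degenerate, and its null curves run inside the fibres of the network. To move across the fibres one needs a horizontal space, that is, a $k$-dimensional complement of the null directions. This complement can be chosen freely, so it can be spanned by pixels. The question of [5] is the global version of this observation: does the Hamming ball of radius $k$ meet every fibre?

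A single coordinate plane is hard to use, because a square random Jacobian is ill-conditioned and the nonlinear terms cannot be neglected. We replace the horizontal space by a union of $k$-dimensional coordinate cones, glued along a triangulation of a random polytope. We then show that the nonlinearity cannot remove the intersection of this union with a fibre.

Let $R(x)$ be the number of pixels needed to reach every output from the input $x$. Consider a Gaussian network with $d$ inputs, $k$ outputs and $L$ hidden layers of width at least $C_Lk$. We prove that the following statements hold with high probability.

1. If $d\ge C_Lk$, then $R(x)=k$ for every $x$. All the attacks take place within one set of $k+1$ pixels (Proposition 5).
2. If $d\ge CkL^3$, then for every $x$, with constants independent of the depth (Proposition 6),
$$
ck\Big(1+\frac{L^2}{\log(d/k)}\Big)\le R(x)\le 1+k\Big\lceil\frac{CL^2}{\log(d/k)}\Big\rceil .
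$$
3. For a ReLU network without biases, a given input and a given target of typical size, the attack on $k$ pixels can have arbitrarily small relative Euclidean norm, once the dimensions are large enough (Proposition 7).
4. For the same networks, reaching every label from a given input takes order $1+L^2\log k/\log d$ pixels (Proposition 8).

Several ingredients are known. The kernel of a wide ReLU layer is from [14], and its behaviour at large depth is from [15]. Lemma 5 is a uniform concentration estimate of the kind used in [16]. Local linearity, Gaussian conditioning and the near constancy of very deep networks appear in [8,9]. Lemma 2 is a weak form of Gluskin's estimate [17], and Lemma 3 adapts the treatment of compressible vectors in [18]. We prove the versions we need.

Section 2 collects the geometric and probabilistic preliminaries. Section 3 introduces the model and reduces the problem to a topological condition. Section 4 constructs the transversal, and Section 5 derives the four results. Appendix A lists the standard inequalities we use.

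**Notations.** The input coordinates are called pixels, and $e_i$ is the canonical basis. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. The set of vectors in $\mathbb R^d$ with at most $s$ nonzero entries is $\Sigma_s$. A map $\psi$ is $(K,\alpha)$-Hölder if $|\psi(z)-\psi(z')|\le K|z-z'|^\alpha$. A standard Gaussian matrix has independent $N(0,1)$ entries. For a bounded set $H$, we put $\operatorname{rad}H=\sup_{z\in H}|z|$ and $\omega(H)=\mathbb E\sup_{z\in H}\langle g,z\rangle$, with $g$ standard Gaussian. The least number of balls of radius $r$ covering $H$ is $\operatorname{cov}(H,r)$.

We fix $\varepsilon\in(0,1)$. The positive constants $c,C$ depend only on $\varepsilon$ and the activation, while $C_L$ may also depend on $L$. They may change from line to line. An event is *likely* if it fails with probability at most $(\varepsilon/100)^k$. Each result uses fewer than 100 likely events, so these hold together with probability at least $1-\varepsilon^k$.

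## 2. Preliminaries

### 2.1. Singular metrics and sparse transversals

Let $\mathcal N:\mathbb R^d\to\mathbb R^k$ be locally Lipschitz. At a point where it has Jacobian $J$, the pullback of the Euclidean metric is the singular metric $J^\top J$. Its kernel is the vertical space, and any complement is a horizontal space [1]. If $J$ has rank $k$, then $k$ suitable pixels span a horizontal space. The global counterpart is the following.

**Definition 1.** We denote by $R(x)$ the least $s$ such that $x+\Sigma_s$ meets $\mathcal N^{-1}(y)$ for every $y\in\mathbb R^k$. We denote by $R_{\rm lab}(x)$ the least $s$ such that each output coordinate is strictly the largest at some point of $x+\Sigma_s$. Either number is infinite if there is no such $s$.

**Remark 1.** We always have $R(x)\ge k$. Indeed, $\mathcal N(x+\Sigma_{k-1})$ is a finite union of locally Lipschitz images of $\mathbb R^{k-1}$, so it has measure zero.

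**Example 1.** The function $\mathcal N(x)=\max_i x_i$ is a surjective ReLU network with $k=1$. Reaching an output below $\min_i x_i$ requires changing every pixel, so $R(x)=d$.

### 2.2. Gaussian matrices

**Definition 2.** A set $X$ in a Euclidean ball of radius 2 has *complexity* $q\ge1$ if, for every $0<r\le1$, it contains an $r$-net with at most $(3/r)^q$ points.

A union of $N$ subsets of such a ball, each lying in a subspace of dimension $p$, has complexity $2p+\log N$. The complexity can always be increased.

**Lemma 1.** *Let $X$ have complexity $q$, let $\psi$ be $(K,\alpha)$-Hölder on $X$ with $0<\alpha\le1$, and let $G$ be standard Gaussian with $n'$ rows. With probability at least $1-e^{-q}$, the map $G\psi$ is $(K'\sqrt{q+n'},\alpha/2)$-Hölder, where $K'$ depends only on $K$ and $\alpha$.*

*Proof.* For $i\ge0$, put $H_i=\{\psi(z)-\psi(z'):|z-z'|\le2^{2-i}\}$. Then $\operatorname{rad}H_i\le4K2^{-i\alpha}$ and $\log\operatorname{cov}(H_i,r)\le K'q\log(2+1/r)$. By (A1),
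$$\omega(H_i)\le K'\sqrt{q(1+i)}\,2^{-i\alpha}.$$
By (A2) with $\tau=q+i+1$, we have $\sup_{z\in H_i}|Gz|\le K'\sqrt{q+n'}\,2^{-i\alpha/2}$ outside probability $e^{-q-i-1}$. A union bound over $i$ concludes the proof. ∎

**Lemma 2.** *Let $p_1,\dots,p_m$ be independent standard Gaussian vectors in $\mathbb R^{k-1}$, with $m\ge k$. Their convex hull contains the ball of radius $1/5$ about the origin, outside probability $61^ke^{-m/300}+e^{-m/2}$.*

*Proof.* The case $k=1$ is trivial. Let $A$ have rows $p_i$. For a unit vector $z$, Jensen's inequality gives $\mathbb E|(Az)_+|\ge\sqrt{m/2\pi}$. By (A3), $|(Az)_+|\ge0.3\sqrt m$ outside probability $e^{-m/300}$, and $\|A\|\le3\sqrt m$ outside probability $e^{-m/2}$.

The unit sphere has a $1/30$-net with at most $61^k$ points. We obtain $|(Az)_+|\ge0.2\sqrt m$ for all unit $z$, and hence $\max_i\langle p_i,z\rangle\ge1/5$. ∎

From now on, $m=Mk$. The integer $M=M(\varepsilon)$ is chosen so that both $3e^{-m}$ and the failure probability in Lemma 2 are at most $(\varepsilon/100)^k$.

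The next lemma says that a Gaussian map cannot vanish at vectors concentrated on few coordinates.

**Lemma 3.** *Let $X$ be a set of points $z=(\theta,t,v)\in[0,1]^2\times[0,1]^m$ with $c_0\le|v|\le1$. Let $\psi$ be $(K,\alpha)$-Hölder on $X$, with $|\psi|\ge c_0$, and let $G$ be standard Gaussian with $k-1$ rows. There is $\gamma=\gamma(c_0,K,\alpha,\varepsilon)>0$ such that, on two likely events,*
$$|G\psi(z)|+|v|_1\ge\gamma\sqrt k\qquad\text{for all }z\in X .$$

*Proof.* Only points with $|v|_1\le\gamma\sqrt k$ matter. There are none unless $k\ge c_0^2/\gamma^2$, so we assume this inequality. Taking $\gamma<c_0$ gives $k\ge2$.

By (A4), there is $\mu=\mu(c_0,\varepsilon)>0$ such that
$$\mathbb P\big(|G\psi(z)|\le2\mu\sqrt k\big)\le(\varepsilon/400)^k$$
for every $z$. By Lemma 1, it is likely that $G\psi$ is $(K'\sqrt k,\alpha/2)$-Hölder. Choose $r$ with $K'(2r)^{\alpha/2}\le\mu$.

Round $\theta$ and $t$ down to multiples of $r$, and the entries of $v$ down to multiples of $r/\sqrt m$. This divides the relevant points into cells of diameter at most $2r$. The number of cells is at most
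$$(1+1/r)^2\binom{m+i}{i},\qquad i=\lfloor\gamma\sqrt M\,k/r\rfloor .$$
For small enough $\gamma\le\mu$, both factors are at most $2^k$. Fix one point in each cell. It is likely that $|G\psi|>2\mu\sqrt k$ at all these points. Then $|G\psi|\ge\mu\sqrt k$ on every cell. ∎

## 3. A geometric framework for sparse attacks

### 3.1. General assumptions

As in [1], a network is a sequence of maps
$$\mathbb R^d\xrightarrow{\Lambda_1}\mathbb R^{n_1}\xrightarrow{\Lambda_2}\cdots\xrightarrow{\Lambda_L}\mathbb R^{n_L}\xrightarrow{\Lambda_{L+1}}\mathbb R^k$$
with composition $\mathcal N$. For $\ell\le L$ we have $\Lambda_\ell(z)=\sigma(W_\ell z+b_\ell)$, and the last map is $\Lambda_{L+1}(z)=W_{L+1}z+b_{L+1}$. We write $n=\min_\ell n_\ell$.

**Assumption 1.** The activation $\sigma$ is locally Lipschitz, and $\sigma(t)/t\to a_\pm$ as $t\to\pm\infty$, with $0\le a_-<a_+$.

This covers ReLU, leaky ReLU, softplus, ELU, GELU and SiLU.

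**Assumption 2.** All weights are independent centred Gaussians, with a common positive variance within each layer.

The biases are arbitrary and may depend on the weights. There is no upper bound on the widths.

### 3.2. The network at infinity

Let $\mathcal N_\infty$ be the network obtained by deleting the biases and replacing $\sigma$ with $\phi(t)=\max(a_+t,a_-t)$. It is positively homogeneous. Since $\sigma(rt)/r\to\phi(t)$ uniformly on bounded sets, induction over the layers gives, for every $x$,
$$\lim_{r\to\infty}\frac{\mathcal N(x+ru)}r=\mathcal N_\infty(u)\quad\text{uniformly for bounded }u. \tag{1}$$

**Definition 3.** Let $S$ be a set of $k+1$ pixels, and let $\Delta_S=\operatorname{conv}\{e_i:i\in S\}$. We call $S$ *essential* if $\mathcal N_\infty$ maps $\partial\Delta_S$ into $\mathbb R^k\setminus\{0\}$ and this map is not homotopic to a constant.

**Example 2.** For a linear map, $S$ is essential exactly when the origin is interior to the convex hull of the corresponding columns. Every vector is then a nonnegative combination of $k$ of these columns.

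The same conclusion holds for nonlinear networks.

**Proposition 1.** *Let $S$ be essential. For all biases, all $x\in\mathbb R^d$ and all $y\in\mathbb R^k$, there is $u\ge0$, supported on at most $k$ pixels of $S$, with $\mathcal N(x+u)=y$.*

*Proof.* Otherwise, for every $r\ge0$, the map $u\mapsto(\mathcal N(x+ru)-y)/(1+r)$ has no zero on $\partial\Delta_S$. It is constant for $r=0$, and by (1) it converges uniformly to $\mathcal N_\infty$. This is a homotopy of the kind excluded by Definition 3. ∎

Multiplying the output by a positive constant changes neither $R$ nor $R_{\rm lab}$. We may therefore normalise $a_+^2+a_-^2=2$ and write
$$\mathcal N_\infty=Gh,\qquad h=h^L,\qquad h^\ell(u)=n_\ell^{-1/2}\phi\big(G_\ell h^{\ell-1}(u)\big),\qquad h^0(u)=u, \tag{2}$$
where $G,G_1,\dots,G_L$ are independent standard Gaussian matrices.

Put $\chi=1-a_+a_-\in(0,1]$. For unit vectors $z,z'$ with inner product $t=\cos\vartheta$, the formulas of [14] give
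$$
\begin{aligned}
\mathbb E\,\phi(\langle g,z\rangle)\phi(\langle g,z'\rangle)&=\xi(t):=t+\frac\chi\pi(\sin\vartheta-\vartheta\cos\vartheta),\\
\mathbb E\,\phi'(\langle g,z\rangle)\phi'(\langle g,z'\rangle)&=\xi'(t)=1-\frac{\chi\vartheta}\pi .
\end{aligned}\tag{3}
$$
We denote by $\xi_\ell$ the $\ell$-fold iterate of $\xi$.

**Lemma 4.** *The following estimates hold.*

1. *For $t\in[-1,1]$, we have $\xi_L(t)\ge t$ and $2-2\xi_L(t)\le C/L^2$.*
2. *For $t\in[0,1]$, we have $\big(1-\tfrac12\sqrt{1-t^2}\big)^L\le\xi_L'(t)\le1$.*
3. *For $t\le1/2$, we have $2-2\xi_L(t)\ge4/(L+2)^2$.*

*Proof.* Put $r_\ell^2=2-2\xi_\ell(t)$. On $[0,\pi]$ we have $\sin\vartheta-\vartheta\cos\vartheta\ge c\vartheta^3$. Hence $\xi(t)\ge t$ and $r_{\ell+1}^2\le r_\ell^2(1-cr_\ell)$. For $t<1$ this gives $1/r_{\ell+1}\ge1/r_\ell+c/2$, which proves the first statement.

Since $\xi'$ is increasing, $\xi'(t)^L\le\xi_L'(t)\le1$. The second statement follows from $\vartheta\le\frac\pi2\sin\vartheta$ on $[0,\pi/2]$.

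For the third, monotonicity lets us take $t=1/2$, so that $r_\ell\le r_0=1$. Convexity gives $1-\xi(t')\ge\xi'(t')(1-t')$ for all $t'$. Thus $r_{\ell+1}^2\ge r_\ell^2(1-r_\ell/2)$, and $1/r_{\ell+1}\le1/r_\ell+1/2$. ∎

## 4. General results

We first describe the hidden layers. For a unit vector $x$, the Jacobians of the maps $h^\ell$ at $x$ are
$$J^0=I,\qquad J^\ell=n_\ell^{-1/2}\operatorname{diag}\big(\phi'(G_\ell h^{\ell-1}(x))\big)G_\ell J^{\ell-1}.$$
We write $J=J^L$. By homogeneity, $J^\ell x=h^\ell(x)$.

**Lemma 5.** *For every $\eta>0$ there is $K=K(L,\eta)$ with the following property. Let $X$ be a set of unit vectors of complexity $q$, with $x\in X$, and let $n\ge Kq$. With probability at least $1-e^{-q}$, the map $h$ is $(C_L,2^{-L})$-Hölder on $X$ and, for all $u,u'\in X$,*

- *(a) $|\langle h(u),h(u')\rangle-\xi_L(\langle u,u'\rangle)|\le\eta$;*
- *(b) $|\langle Ju,Ju'\rangle-\langle u,u'\rangle|\le\eta$;*
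- *(c) $|\langle h(u),Ju'\rangle-\xi_L'(\langle u,x\rangle)\langle u,u'\rangle|\le\eta$, provided $u'\perp x$.*

*Proof.* After replacing $q$ with $q+\log(3L)$, we may use three events of failure probability $e^{-q}$ in each layer. We argue by induction on $\ell$, with errors $o(1)$ that tend to zero uniformly as $n/q\to\infty$. The induction also asserts that $u\mapsto J^\ell u$ is $(C_L,2^{-\ell})$-Hölder on $X$. All the statements hold for $\ell=0$.

Condition on the first $\ell-1$ layers. Both Hölder bounds pass to layer $\ell$ by Lemma 1, because $n_\ell\ge q$ and $|\phi'|\le\sqrt2$.

Each inner product in (a)–(c) is an average of $n_\ell$ independent products of two subgaussian variables with bounded norms. For any fixed $r>0$ and large $n/q$, (A5) and a union bound show that all these averages are within $r$ of their conditional means on an $r$-net, outside probability $e^{-q}$. The averages and their means are Hölder in $(u,u')$, with constants depending only on $L$. Their difference is therefore $o(1)$ everywhere.

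It remains to compute the means. For (a), use (3). For (b), put $z_0=h^{\ell-1}(x)$. The symmetry $g\mapsto-g$ and the normalisation of $\phi$ give
$$\mathbb E\,\phi'(\langle g,z_0\rangle)^2\langle g,z\rangle\langle g,z'\rangle=\langle z,z'\rangle .$$
For (c), put $z=h^{\ell-1}(u)$ and $z'=J^{\ell-1}u'$. By (b), $\langle z',z_0\rangle=o(1)$, so we may replace $z'$ with its projection on $z_0^\perp$ at cost $o(1)$. Gaussian integration by parts in the direction $z'$ then gives
$$\mathbb E\,\phi(\langle g,z\rangle)\phi'(\langle g,z_0\rangle)\langle g,z'\rangle=\langle z,z'\rangle\,\xi'\Big(\frac{\langle z,z_0\rangle}{|z||z_0|}\Big).$$
The chain rule and the uniform continuity of $\xi$ and $\xi'$ complete the induction. ∎

**Corollary 1.** *Let $V$ be a subspace of dimension $q$ containing $x$, let $0<\delta<1$, and let $n\ge K(L,\delta)q$. With probability at least $1-e^{-q}$, the map $h$ is nonzero and $(C_L,2^{-L})$-Hölder on the unit sphere of $V$, and there is a linear isometry $U:V\to\mathbb R^{n_L}$, determined by the hidden layers, such that*
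$$|h(u)-h(u')|\le|u-u'|+\delta, \tag{4}$$
$$|U^\top h(u)-\xi_L(t)x-\xi_L'(t)v|\le\delta, \tag{5}$$
$$|h(u)-Uu|\le|v|\min\big(\sqrt2,\sqrt{L|v|}\big)+\delta. \tag{6}$$
*Here $u,u'$ are arbitrary unit vectors of $V$ with $u=tx+v$, $t\ge0$ and $v\perp x$.*

*Proof.* Apply Lemma 5 to the unit sphere of $V$, and restrict $J$ to $V$. By (b), the isometry $U=J(J^\top J)^{-1/2}$ differs from $J$ by at most $\eta$. For small $\eta$, the nonvanishing of $h$ and (4) follow from (a). Estimate (5) follows from (a), (c) and $Jx=h(x)$. Finally,
$$|h(u)-Uu|^2=2-2t\xi_L(t)-2\xi_L'(t)|v|^2+O(\eta)\le2\big(1-\xi_L'(t)\big)|v|^2+O(\eta).$$
Lemma 4 gives $1-\xi_L'(t)\le\min(1,L|v|/2)$, which proves (6). ∎

We now select pixels that push the output strongly towards a target $y$. The selection looks at only one direction of the output space, so the other $k-1$ directions stay Gaussian. In the next two propositions, the constants may also depend on a number $B\ge0$. We take $B=0$ everywhere except in Subsection 5.3.

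**Proposition 2.** *Let $T\ge1$, let $1\le j\le T^2$ be an integer, and put $D=\lceil24mj\,e^{2T^2/j}\rceil$. Let $I$ be a set of $D$ pixels, let $x$ be a unit vector vanishing on $I$, and let $|y|\le B\sqrt k$. Suppose that $n\ge K(L,T)k$. On an intersection of likely events, there exist*

- *a number $\nu$ and a unit vector $\lambda\in\mathbb R^k$;*
- *nonnegative orthonormal vectors $w_1,\dots,w_m$, each supported on $j$ pixels of $I$;*
- *numbers $T_i\in[T,2T]$ and vectors $p_i\in\lambda^\perp$,*

*with the following properties. In them, $v=\sum_iv_iw_i$ with all $v_i\ge0$.*

- *(P1) $c\sqrt k\le\nu\le C\sqrt k$.*
- *(P2) The polytope $Q=\operatorname{conv}\{p_i\}$ contains the ball of radius $1/5$ of $\lambda^\perp$.*
- *(P3) $\sqrt k\,|v|\le C\big(|\sum_iv_ip_i|+\sum_iv_i\big)$.*
- *(P4) If $u=tx+v$ is a unit vector and $t\ge0$, then*
$$\mathcal N_\infty(u)-ty=t\nu\lambda+\xi_L'(t)\sum_iv_i(p_i-T_i\lambda)+E(u),$$
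*where $|E(u)|\le C\sqrt k\,\big(L^{1/4}|v|^{5/4}+T^{-2}\big)$.*

*The constants $c,C$ do not depend on $L$, $T$ or $j$.*

*Proof.* Apply Corollary 1 to $V=\operatorname{Span}\{x,e_i:i\in I\}$, with $\delta\le T^{-2}$ to be chosen at the end. Condition on the hidden layers. Let $\Pi$ be the projection on the orthogonal complement of $U(V)$. The vectors $GUx$ and $GUe_i$, $i\in I$, are independent and standard Gaussian. They are also independent of $G\Pi$.

Define $\nu>0$ and $\lambda$ by $GUx-y=\nu\lambda$. By (A3) and (A4), both (P1) and $|GUx|\le C\sqrt k$ hold on likely events.

Condition on $GUx$. The numbers $\langle\lambda,GUe_i\rangle$ are independent standard Gaussians. Each lies in $[-2T/\sqrt j,-T/\sqrt j]$ with probability at least $\frac13e^{-2T^2/j}$. The expected number of such indices is at least $8mj$. By Chernoff's bound, there are at least $mj$ of them outside probability $e^{-m}$.

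Divide the first $mj$ such indices into $m$ blocks of size $j$, and let $w_i$ be the normalised indicator of the $i$-th block. Then
$$GUw_i=p_i-T_i\lambda,\qquad T_i\in[T,2T]. \tag{7}$$
Given the selection, the $p_i$ are independent standard Gaussian vectors of $\lambda^\perp$. Lemma 2 gives (P2). Lemma 3, applied to the identity map on the nonnegative unit vectors of $\mathbb R^m$, gives (P3).

To prove (P4), write $h=UU^\top h+\Pi h$. We have $0\le\xi_L(t)-t\le1-t\le|v|^2$, and it is likely that $\|GU\|\le C\sqrt D$. By (5),
$$|E(u)|\le C\sqrt k\,|v|^2+C\sqrt D\,\delta+|G\Pi h(u)|. \tag{8}$$

Condition on $GU$, which fixes the $w_i$. For each $\rho=2^i/L$ with $i\in\mathbb Z$ and $\delta^{2/3}\le\rho\le2$, let $H_\rho$ be the set of vectors $\Pi h(u)$ with $u$ as in (P4) and $|v|\le\rho$. By (6),
$$\operatorname{rad}H_\rho\le3\rho\min(1,2^{i/2}).$$
The corresponding vectors $u$ lie within $\sqrt2\rho$ of $x$, in a space of dimension $m+1$. For $r\ge2\delta$, (4) therefore gives
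$$\log\operatorname{cov}(H_\rho,r)\le(m+1)\log(1+C\rho/r)\le Cm(\rho/r)^{2/3}.$$
For smaller $r$, the Hölder bound gives $\log\operatorname{cov}(H_\rho,r)\le C_Lm\log(2+1/r)$. By (A1),
$$\omega(H_\rho)\le C\sqrt m\,\rho\min(1,2^{i/3})+C_L\sqrt{m\delta}.$$
Apply (A2) with $\tau=m+|i|$. Outside total probability $3e^{-m}$, we obtain for all these $\rho$
$$\sup_{z\in H_\rho}|Gz|\le C\sqrt m\,\rho\,2^{i/4}+C_L\sqrt{m\delta}.$$
For a given $v$, the smallest admissible $\rho\ge|v|$ is at most $2\max(|v|,\delta^{2/3})$. Hence
$$|G\Pi h(u)|\le C\sqrt k\,L^{1/4}|v|^{5/4}+C_L\sqrt{k\delta}.$$
The ratio $D/k$ is bounded in terms of $T$ and $\varepsilon$. Taking $\delta=\delta(L,T)$ small in (8) proves (P4). ∎

We can now build the set that replaces the horizontal space. Triangulate $Q$ without adding vertices, and assign to each vertex one index $i$ for which it equals $p_i$. Barycentric coordinates give continuous functions $\beta_i:Q\to[0,1]$ with
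$$\sum_i\beta_i(p)=1,\qquad\sum_i\beta_i(p)p_i=p.$$
At each point, at most $k$ of them are nonzero. Put
$$w(p)=\sum_i\beta_i(p)w_i\in\Sigma_{jk},\qquad T(p)=\sum_i\beta_i(p)T_i\in[T,2T].$$
Our transversal is $\{x+\tau w(p):\tau\ge0,\ p\in Q\}$. It meets the fibre over $y$, and the intersection persists under small perturbations of the network.

**Proposition 3.** *There is a constant $C_0\ge2$ with the following property. Suppose that (P1)–(P4) hold with $T\ge C_0L$. Let $\zeta$ be a continuous map from the unit ball of $\mathbb R^I$ to $\mathbb R^k$, with $|\zeta|\le\sqrt k\,T^{-2}$. Then there is $v\in\Sigma_{jk}$, supported on $I$, such that*
$$|v|\le C/T,\qquad\mathcal N_\infty(x+v)+\zeta(v)=y .$$

*Proof.* Consider the compact convex set
$$\Omega=\Big[\frac\nu{4T},\frac{2\nu}T\Big]\times\{p\in\lambda^\perp:|p|\le1/5\}.$$
For $(\tau,p)\in\Omega$, put $v=\tau w(p)$. By (P1) and (P3), $|v|\le C/T\le1$. Define continuous functions $E_1\in\mathbb R$ and $E_2\in\lambda^\perp$ on $\Omega$ by
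$$\mathcal N_\infty(x+v)+\zeta(v)-y=\big(\nu-\tau T(p)+E_1\big)\lambda+\tau p+E_2 .$$

Apply (P4) to $(x+v)/|x+v|$ and multiply by $|x+v|\in[1,2]$. Together with Lemma 4, this gives
$$E_1\lambda+E_2=(\kappa-1)\,\tau\big(p-T(p)\lambda\big)+E',$$
where $0\le1-\kappa\le CL/T$ and $|E'|\le C(L/T)^{1/4}\sqrt k/T$. Consequently,
$$|E_1|\le C(L/T)^{1/4}\nu,\qquad|E_2|\le C(L/T)^{1/4}\nu/T .$$
For large $C_0$, these bounds are at most $\nu/2$ and $\nu/(20T)$ respectively. The map
$$(\tau,p)\mapsto\Big(\frac{\nu+E_1}{T(p)},\,-\frac{E_2}\tau\Big)$$
then sends $\Omega$ into itself. Brouwer's theorem gives a fixed point, which solves the equation. ∎

When $x$ is itself a pixel vector and $j=1$, Proposition 3 uses $k+1$ pixels. To save the last pixel we need an essential set. This requires control of all the zeros on the transversal, since a distant zero could cancel the contribution of the one just found.

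**Proposition 4.** *In Proposition 2, take $j=1$, $y=0$ and $x=e_{i_0}$ with $i_0\notin I$. If $T\ge C_L$, then on further likely events $I\cup\{i_0\}$ contains an essential set.*

*Proof.* We keep the notation of the proof of Proposition 2. For $\theta\in[0,1]$, put
$$h_\theta=(1-\theta)h+\theta U,\qquad\mathcal F_\theta=Gh_\theta .$$
Let $u=tx+v$ be as in (P4), and write $s=\sum_iv_i/\sqrt k$. By (P4), (7) and Lemma 4,
$$\mathcal F_\theta(u)=t\nu\lambda+\kappa\sum_iv_i(p_i-T_i\lambda)+E, \tag{9}$$
with $2^{-L}\le\kappa\le1$ and $|E|\le C_L\sqrt k\,(|v|^{5/4}+T^{-2})$. No constant below depends on $T$.

*Step 1: zeros are spread over many pixels.* We claim that $\mathcal F_\theta(u)=0$ implies
$$|v|\le C_L(s+T^{-2}). \tag{10}$$
The component of (9) in $\lambda^\perp$, combined with (P3), gives
$$|v|\le C_L(|v|^{5/4}+T^{-2})+Cs .$$
This proves (10) when $|v|\le\rho_0$, for a sufficiently small $\rho_0=\rho_0(L)$.

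To treat $|v|\ge\rho_0$, condition only on the hidden layers, on $GUx=\nu\lambda$ and on the row $\lambda^\top G$. These determine the selected pixels. The component of $G$ with values in $\lambda^\perp$ annihilates $Ux$, and on $(Ux)^\perp$ it is standard Gaussian with $k-1$ rows.

Let $\psi(\theta,t,v)$ be the projection of $h_\theta(u)$ on $(Ux)^\perp$. It is $(C_L,2^{-L})$-Hölder. By (5), for large $T$,
$$|\psi|\ge\langle h_\theta(u),Uv\rangle/|v|\ge2^{-L}\rho_0-T^{-2}\ge2^{-L-1}\rho_0 .$$
By Lemma 3, on likely events every zero with $|v|\ge\rho_0$ satisfies $s\ge\gamma(L)>0$. Since $|v|\le1$, this proves (10).

*Step 2: zeros are interior.* Let $\mathcal F_\theta(u)=0$. The $\lambda$-component of (9), together with (P1) and (10), gives
$$2^{-L}Ts\le C+C_L(s+T^{-2}).$$
For large $T$ we deduce that $s\le C_L/T$ and $|v|\le C_L/T$. Hence $t\ge1/2$ and $|E|\le C_L\sqrt k\,T^{-5/4}$.

The same component also gives $\nu/2\le2Ts\sqrt k+|E|$, so $s\ge c/T$. The component in $\lambda^\perp$ now yields
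$$\frac{|\sum_iv_ip_i|}{\sum_iv_i}\le\frac{2^L|E|}{s\sqrt k}\le C_LT^{-1/4}<\frac15 . \tag{11}$$

*Step 3: the homotopy.* Consider the pyramid
$$\widehat Q=\{(1-\tau)\nu\lambda+\tau(p-\lambda):0\le\tau\le1,\ p\in Q\}\subset\mathbb R^k .$$
The origin is an interior point. Define the continuous map $\Gamma:\widehat Q\to\mathbb R^d$ by $\Gamma=(1-\tau)x+\tau w(p)$.

By homogeneity and Step 2, every zero of $\mathcal F_\theta\circ\Gamma$ has $0<\tau<1$, and by (11) it has $|p|<1/5$. Thus there are no zeros on $\partial\widehat Q$. At $\theta=1$,
$$\mathcal F_1\circ\Gamma=(1-\tau)\nu\lambda+\tau\big(p-T(p)\lambda\big).$$
Deform $T(p)$ linearly to 1. During this deformation, every zero has $p=0$ and $0<\tau<1$, and the final map is the identity. Hence $\mathcal N_\infty\circ\Gamma:\partial\widehat Q\to\mathbb R^k\setminus\{0\}$ is homotopic to the inclusion. In particular, it is not homotopic to a constant.

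*Step 4: one simplex is essential.* Since $h$ is piecewise linear and homogeneous, $h(\Sigma_k)$ lies in finitely many subspaces of dimension at most $k$. Almost surely, $G$ is injective on each of them. As $h$ does not vanish on $V\setminus\{0\}$, the map $\mathcal N_\infty$ has no nonzero root in $V\cap\Sigma_k$.

Triangulate $\widehat Q$ by coning the triangulation of $Q$. The map $\Gamma$ sends each $k$-simplex affinely onto some $\Delta_S$, and $\mathcal N_\infty$ has no zero on $\partial\Delta_S$. If none of these sets $S$ were essential, we could extend $\mathcal N_\infty\circ\Gamma$ from the boundary of each simplex to its interior without zeros. Together these extensions would give a map on $\widehat Q$ without zeros, contradicting Step 3. ∎

Our last general result is used for the lower bounds. It quantifies how depth shrinks the image of a Hamming ball.

**Lemma 6.** *Let $x$ be a unit vector, let $1\le s\le d$, and put $q=s\log(eLd/s)$. If $n\ge C_L(q+k)$, then it is likely that $|h(x)|\ge1/2$ and that the set*
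$$H=\{h(u)-h(x):u\in\mathbb Rx+\Sigma_s,\ |u|=1\}$$
*satisfies $\operatorname{rad}H\le C/L$ and $\omega(H)\le C\sqrt q/L$.*

*Proof.* The vectors $u$ lie in at most $(ed/s)^s$ subspaces of dimension at most $s+1$. They form a set of complexity $5q+m$. For any prescribed $\delta=\delta(L)$, Lemmas 4 and 5 give $|h(x)|\ge1/2$ and
$$|h(u)-h(u')|\le\min(|u-u'|,C/L)+\delta .$$
For $r\ge2\delta$, it follows that
$$\log\operatorname{cov}(H,r)\le s\log(ed/s)+(s+1)\log(1+C/r).$$
For smaller $r$, the Hölder bound gives $\log\operatorname{cov}(H,r)\le C_Lq\log(2+1/r)$. If $\delta\le1/L$, then $\operatorname{rad}H\le C/L$, and (A1) gives $\omega(H)\le C\sqrt q/L+C_L\sqrt{q\delta}$. It remains to take $\delta$ small. ∎

## 5. Applications to Neural Networks

Assumptions 1 and 2 are in force throughout this section.

### 5.1. As many pixels as outputs

**Proposition 5.** *Suppose that $d\ge C_Lk$ and $n\ge C_Lk$. With probability at least $1-\varepsilon^k$, there is a set $S$ of $k+1$ pixels with the following property. For all biases, every input $x$ and every target $y\in\mathbb R^k$, the output can be made equal to $y$ by increasing at most $k$ pixels of $S$. In particular, $R(x)=k$ for every $x$.*

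*Proof.* Fix $T$ as in Proposition 4. The construction needs $D+1\le C_Lk$ pixels, and it produces an essential set. Proposition 1 and Remark 1 conclude the proof. ∎

This is the prediction of [5] in its exact form. The number of outputs may be proportional to the input dimension, and both the input and the target may be chosen after seeing the weights.

### 5.2. The role of depth

**Proposition 6.** *Suppose that $d\ge CkL^3$ and $n\ge C_Lk$. With probability at least $1-\varepsilon^k$, for all biases and every input $x$,*
$$ck\Big(1+\frac{L^2}{\log(d/k)}\Big)\le R(x)\le1+k\Big\lceil\frac{CL^2}{\log(d/k)}\Big\rceil .$$

*Proof.* We may assume that $\log(d/k)\ge32$.

For the upper bound, take $T=C_0L$ and $j=\lceil16T^2/\log(d/k)\rceil$. Then $j\le T^2$, and the hypothesis on $d$ gives
$$D\le25MkT^2(d/k)^{1/8}<d .$$
Apply Proposition 2 with target $0$ and base point $e_{i_0}$, where $i_0\notin I$. Given any biases, any input $x$ and any target $y$, put
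$$\zeta(v)=\frac{\mathcal N\big(x+r(e_{i_0}+v)\big)-y}r-\mathcal N_\infty(e_{i_0}+v).$$
By (1), Proposition 3 applies when $r$ is large. It gives $v\in\Sigma_{jk}$ with $\mathcal N(x+r(e_{i_0}+v))=y$. Hence $R(x)\le1+jk$.

For the lower bound, put $s=\lfloor c_1kL^2/\log(d/k)\rfloor$, with $c_1$ small. By Remark 1, it suffices to prove $R(x)>s$ when $s\ge k$. In that case,
$$L^{-2}\le c_1,\qquad s\log(eLd/s)\le3s\log(d/k)\le3c_1kL^2 .$$
Apply Lemma 6 with base point $e_1$, followed by (A2) and (A4). On likely events, every unit vector $u\in\Sigma_s$ satisfies
$$|\mathcal N_\infty(u)-\mathcal N_\infty(e_1)|\le C\sqrt{c_1k},\qquad|\mathcal N_\infty(e_1)|\ge c\sqrt k .$$
Let $\lambda$ be the direction of $\mathcal N_\infty(e_1)$. For small $c_1$, we obtain $\langle\lambda,\mathcal N_\infty(u)\rangle\ge\frac c2\sqrt k\,|u|$ on $\Sigma_s$. By (1), $\langle\lambda,\mathcal N(x+u)\rangle$ is then bounded below on $\Sigma_s$, for all $x$ and all biases. Thus a half-space of outputs is not reached. ∎

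In particular, $R(x)\in\{k,k+1\}$ when $L\le c\sqrt{\log(d/k)}$. On the other hand, $R(x)/k\to\infty$ when $L/\sqrt{\log(d/k)}\to\infty$.

**Remark 2.** The pixels have to be chosen with knowledge of the weights. For a set of $s$ pixels fixed in advance, the proof of Lemma 6 works with $q=s\log(eL)$. For $L\ge C$, the argument above shows that such a set misses a half-space of outputs with probability at least $1-\varepsilon^k$, whenever $s\le ckL^2/\log(eL)$. This holds however large $d$ is.

### 5.3. Sparse perturbations of small norm

The preceding results do not bound the size of the perturbation. For a given input and target, it can be made small. In the normalisation (2), a unit input typically has an output of norm about $\sqrt k$.

**Proposition 7.** *Let $\mathcal N=\mathcal N_\infty$, that is, a ReLU or leaky ReLU network without biases. Fix $\rho>0$, a unit input $x$ and a target with $|y|\le B\sqrt k$. There is $K=K(L,\varepsilon,B,\rho)$ such that the following holds if $d,n\ge Kk$. With probability at least $1-\varepsilon^k$, some $v\in\Sigma_k$ with $|v|\le\rho$ satisfies $\mathcal N(x+v)=y$.*

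*Proof.* Take $j=1$, and choose $T\ge C_0L$ so large that the bound $C/T$ of Proposition 3 is at most $\rho$. Let $I$ consist of the $D$ pixels where $|x_i|$ is smallest. Let $\bar x$ be obtained from $x$ by setting these pixels to zero and normalising. Then $|x-\bar x|\le2\sqrt{D/d}$.

Apply Proposition 2 with base point $\bar x$. The space $V$ in its proof contains $x$. By Corollary 1, Lemma 1 and homogeneity, $\mathcal N$ is $(C_L\sqrt D,2^{-L-1})$-Hölder on $\{u\in V:1/2\le|u|\le2\}$, on likely events.

The ratio $D/k$ is bounded independently of $d$. For large $d/k$, the map $\zeta(v)=\mathcal N(x+v)-\mathcal N(\bar x+v)$ is therefore bounded by $\sqrt k\,T^{-2}$ on the unit ball of $\mathbb R^I$. Proposition 3 gives the required $v$. ∎

### 5.4. Prescribing only the label

An attacker may want to choose the predicted class without matching the whole output. In that case $\log k$ takes the place of $k$.

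**Proposition 8.** *Suppose that $k\ge2$, $d\ge CkL^3$ and $n\ge C_Lk$. With probability at least $1-\varepsilon$, for all biases and every input $x$,*
$$R_{\rm lab}(x)\le\Big\lceil\frac{CL^2\log k}{\log d}\Big\rceil .$$
*If $\mathcal N=\mathcal N_\infty$ and $x\ne0$ is fixed, then with probability at least $1-\varepsilon$,*
$$R_{\rm lab}(x)\ge c\Big(1+\frac{L^2\log k}{\log d}\Big).$$

*Proof.* Given the hidden layers, the components $f_1,\dots,f_k$ of $\mathcal N_\infty$ are independent Gaussian processes.

For the upper bound, put $s=\lceil C_2L^2\log k/\log d\rceil$, with $C_2$ large. The hypothesis on $d$ ensures that $s\le d^{2/3}$. Form $s$ disjoint groups of $N=\lfloor d/s\rfloor$ pixels. Consider the $N^s$ unit vectors having one entry $s^{-1/2}$ in each group.

Each of these vectors has inner product greater than $1/2$ with at most $2^sN^{s/2}$ of them. A greedy choice gives at least $(\sqrt N/2)^s\ge d^{s/8}$ vectors with pairwise inner products at most $1/2$. Keep a subset $X$ of $\lceil k^{C_2L^2/8}\rceil$ of them. By Lemmas 4 and 5, it is likely that their images under $h$ have norm at most 2 and are $1/(2L)$-separated.

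Let $u_i$ maximise $f_i$ on $X$. By (A6), (A3) and a union bound, outside probability $\varepsilon/3$,
$$f_i(u_i)\ge(c\sqrt{C_2}-C)\sqrt{\log k}\qquad\text{for all }i .$$
The vector $u_i$ is independent of the other components. Outside probability $\varepsilon/3$, we therefore have $f_{i'}(u_i)\le C\sqrt{\log k}$ for all $i'\ne i$. For large $C_2$, component $i$ is strictly the largest at $u_i$. By (1), the same holds for $\mathcal N$ at $x+ru_i$ when $r$ is large.

For the lower bound, take $|x|=1$ and $s=\lfloor c_2L^2\log k/\log d\rfloor$. Since $R_{\rm lab}(x)\ge1$, it suffices to prove $R_{\rm lab}(x)>s$ when $s\ge1$. In that case $L^{-2}\le c_2$ and $s\log(eLd/s)\le3c_2L^2\log k$. Apply Lemma 6, and then (A2) to each row of $G$. Outside probability $\varepsilon/2$,
$$|f_i(u)-f_i(x)|\le C\sqrt{c_2\log k}$$
for all $i$ and all unit vectors $u\in\mathbb Rx+\Sigma_s$.

The numbers $f_i(x)$ are independent centred Gaussians with a common variance of at least $1/4$. Outside probability $\varepsilon/2$, the largest exceeds the smallest by $c\sqrt{\log k}$. For small $c_2$, homogeneity shows that the component which is smallest at $x$ is never strictly the largest on $x+\Sigma_s$. ∎

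## 6. Conclusions

We treated a sparse attack as a transversal to the fibres of a network, a global analogue of a choice of horizontal directions for the pullback metric. For Gaussian networks, this answers the question of Shamir, Safran, Ronen and Dunkelman. At fixed depth, exactly $k$ pixels are needed to reach every output. In general the order is $k(1+L^2/\log(d/k))$, and it does not depend on the widths once they exceed $C_Lk$.

These results concern random weights and, as in [5], pixels with unrestricted real values. They do not cover trained networks. The proofs give existence, and we do not know a polynomial-time algorithm that finds an attack with exactly $k$ pixels when $k$ is large. It also remains to decide whether the value $k$, rather than $k+1$, holds throughout the range $L\le c\sqrt{\log(d/k)}$.

## Appendix A. Standard inequalities

The constants in this appendix are absolute. See [19] for (A1)–(A3), (A5) and (A6).

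**(A1) Dudley's inequality.** For a bounded set $H$,
$$\omega(H)\le C\int_0^{\operatorname{rad}H}\sqrt{\log\operatorname{cov}(H,r)}\,dr .$$

**(A2) Chevet's inequality with concentration.** If $G$ is standard Gaussian with $n'$ rows, then with probability at least $1-e^{-\tau}$,
$$\sup_{z\in H}|Gz|\le C\big(\omega(H)+(\sqrt{n'}+\sqrt\tau)\operatorname{rad}H\big).$$

**(A3) Gaussian concentration.** A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(F\ge\mathbb EF+\tau)\le e^{-\tau^2/2}$. A standard Gaussian $n'\times n''$ matrix has norm at most $\sqrt{n'}+\sqrt{n''}+\tau$, outside the same probability.

**(A4) Small balls.** If $Z\sim N(\mu,a^2I_q)$, then $\mathbb P(|Z|\le ra\sqrt q)\le(Cr)^q$. This follows by multiplying the maximum of the density by the volume of the ball.

**(A5) Bernstein's inequality.** An average of $n'$ independent variables with subexponential norm at most $K$ deviates from its mean by more than $r\le K$ with probability at most $2e^{-cn'r^2/K^2}$.

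**(A6) Sudakov's inequality.** If $H$ consists of $N$ points at mutual distance at least $r$, then $\omega(H)\ge cr\sqrt{\log N}$.
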